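# XORPoint: No Efficient Universal Approximator for Superimposed Hawkes Processes, If Noisy Parities Are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural point processes can approximate very general intensity functions when they are made large enough. We ask whether polynomial size suffices for the classical processes, and show that it does not, assuming that noisy parities are hard. We construct XORPoint, a family of stable linear Hawkes processes with polynomially many event types, and discard the types. If random noisy 3-XOR is pseudorandom, every polynomial-size model of the remaining event times falls short of the true log-likelihood by a fixed positive constant per event. Under the learning parity with noise assumption, the shortfall is at least inverse polynomial. The bounds hold for any architecture and any amount of training. They cover intensity, compensator and density models, as well as variational bounds.

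Under the 3-XOR assumption we also obtain an inverse polynomial shortfall for two inhomogeneous families on a finite window. The first is the superposition of one univariate Hawkes process, with kernel mass above one, and one independent Poisson process. The second is Poisson cluster processes with at most three events per cluster. Three is the threshold: with at most two, polynomially specified cluster processes can be efficiently approximated.

## 1 Introduction

Temporal point processes are usually specified by a conditional intensity and judged by held-out log-likelihood. The linear Hawkes process (Hawkes 1971) is the standard parametric example, and neural models were introduced to remove its restrictions (Du et al. 2016; Mei and Eisner 2017). Recorded streams, however, often pool events from several sources without saying which source produced which event. How large must a model of a pooled stream be? Is it enough that each source has a simple intensity? Can a different representation help?

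Soen et al. (2021) ask whether one general model can represent all point processes. They prove a universal approximation theorem for UNIPoint, a recurrent network that parameterises sums of basis functions, and leave representational complexity open. They favour intensities partly because intensities can be superimposed, and their experiments discard event types. Chen, Fang, and Yu (2024) give quantitative guarantees for recurrent models of fully observed univariate Hawkes processes. Other models parameterise the compensator (Omi, Ueda, and Aihara 2019) or the inter-arrival density (Shchur, Biloš, and Günnemann 2020).

Intensities add when the source of every past event is known. Otherwise their sum must be averaged over the unknown sources. This is harmless for independent Hawkes processes with a common kernel (Xu et al. 2018). In other incompletely observed settings, practitioners turn to particle methods (Mei, Qin, and Eisner 2019) or replace the likelihood by a spectral criterion (Bonnet et al. 2024). To our knowledge, no earlier result rules out a small network that approximates the pooled intensity on typical data.

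Related hardness results exist for discrete data. Noisy parities and random constraint satisfaction problems make finite-state models hard to *learn* (Kearns et al. 1994; Mossel and Roch 2006; Sharan et al. 2018), although these models do have small exact predictors. Lin et al. (2021) prove worst-case limitations of autoregressive models. It is also well known that a general circuit can sample pseudorandom data whose probabilities no small circuit can approximate (Håstad et al. 1999; Vadhan and Zheng 2012). A linear Hawkes process has no inhibition and no gates, and its events reproduce independently in Poisson numbers, so it offers no evident way to run such a circuit.

In this work, we show that *branching and pooling alone are enough to defeat every efficient model*, provided that noisy parities are hard. Branching generates a fresh random system of equations, and pooling adds up their terms. Events that arrive in double doses then conceal almost everything about each sum except its parity.

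The main contributions are:

- XORPoint, a family of stable linear Hawkes processes with constant background rates. Once marks are discarded, every efficient model loses a constant per event under the noisy 3-XOR assumption, and an inverse polynomial per event under learning parity with noise (Theorem 1).
- An inverse polynomial lower bound, under the 3-XOR assumption, for one univariate Hawkes process plus independent Poisson noise. Here the rates vary in time, the window is finite and the kernel has mass above one (Theorem 2).
- A threshold for polynomially specified Poisson cluster processes. Clusters of size two admit efficient models, and under the 3-XOR assumption clusters of size three do not (Theorem 3).

These results concern the existence of small models, so neither more data nor knowledge of the true parameters avoids them.

### Notation

All objects are indexed by a size parameter $n$, and "polynomial" means polynomial in $n$. We write $[n]=\{1,\dots,n\}$, $\mathbf N=\{0,1,\dots\}$, and $\mathrm{Poi}(\beta)$ for the Poisson law with mean $\beta$. Logarithms are natural. Total variation distance and Kullback–Leibler divergence are denoted TV and KL.

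We use two elementary facts. If $z\sim\mathrm{Poi}(\beta)$, $c\sim \mathrm{Poi}(Ku)$ and $y,u\in\mathbf N$, then

$$\mathrm{TV}(z+y,\,z)\le y/\sqrt\beta,\qquad \mathbf P\big(\mathrm{round}(c/K)\ne u\big)\le 4u/K. \tag{1}$$

The first holds because $\mathrm{TV}(z+1,z)$ is the largest point mass of $z$, which is at most $1/\sqrt\beta$. The second is Chebyshev's inequality.

## 2 Preliminary: Point Processes, Scores and Noisy Parities

**Hawkes processes.** In a linear Hawkes process with event times $t_i$ and types (marks) $v_i$, type $v$ has intensity

$$\lambda^\star_v(t)=\mu_v+\sum_{t_i<t}\varphi_{v_iv}(t-t_i),\qquad \mu_v,\ \varphi_{uv}\ge0 .$$

Equivalently, immigrants of type $v$ arrive at rate $\mu_v$, and each event of type $u$ independently has a Poisson process of children of type $v$ with delay intensity $\varphi_{uv}$ (Hawkes and Oakes 1974). The process is stable if the matrix $(\int\varphi_{uv})$ has spectral radius below one. We start it with an empty history at time $0$.

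**Scores.** Densities of event sequences $x=(t_1<\dots<t_N)$ in $[0,T]$ are taken with respect to Lebesgue measure, summed over $N$. An intensity model $\hat\lambda$ has log-density $\sum_i\log\hat\lambda(t_i)-\int_0^T\hat\lambda$. Our lower bounds apply to a wider class.

**Definition 1.** A *score* is a function $\ell(x,\omega)$ of a sequence $x$ and an independent random bit string $\omega$ such that $\int \mathbf E_\omega e^{\ell(x,\omega)}dx\le1$. Its *excess loss* on a process with density $p$ is

$$\Delta=\mathbf E\,[\log p(X)-\ell(X,\omega)],\qquad X\sim p.$$

The excess loss *per event* is $\Delta$ divided by the expected number of events.

When $\ell=\log q$ for a density $q$, we have $\Delta=\mathrm{KL}(p\|q)$. The logarithm of a non-negative unbiased estimate of $q(x)$ is also a score. This includes evidence lower bounds, importance sampling and particle filters.

**Definition 2.** A family of scores is *efficient* if, for every polynomial $G$, there are polynomial-size Boolean circuits with the following property. For every sequence with at most $G(n)$ events and inter-arrival times at least $2^{-n}$, the circuit reads leading bits of the times and of $\omega$. It returns $\ell$ to within $1$, with probability at least $1-2^{-n}$ over $\omega$.

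The circuits may depend arbitrarily on the process being modelled. For example, take $T$ polynomial and a UNIPoint network with polynomially many, polynomially bounded weights. Suppose its intensity lies between $e^{-\mathrm{poly}(n)}$ and $\mathrm{poly}(n)$ and has a polynomial Lipschitz constant between events. Rounding errors in its state grow by at most a polynomial factor per event, and a Riemann sum computes its compensator. Its log-likelihood is therefore efficient.

**Noisy parities.** Let $s\in\{0,1\}^n$ be uniform. A *noisy equation* is a pair $(a,\ \langle a,s\rangle+\xi \bmod 2)$ with $\xi\sim\mathrm{Bernoulli}(\eta)$, where $a$ and $\xi$ are drawn independently for each equation. A system of equations is *pseudorandom* if every polynomial-size circuit family has advantage $o(1)$ in distinguishing it from the system with independent fair bits as right-hand sides.

**Assumption 1 (noisy 3-XOR).** For all constants $C$ and $\eta\in(0,1/2)$, a system of $Cn$ noisy equations is pseudorandom when each $a$ is a sum of three independent uniform coordinate vectors.

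**Assumption 2 (learning parity with noise).** The same holds when each $a$ is uniform on $\{0,1\}^n$.

Assumptions of the first kind go back to Feige (2002) and Alekhnovich (2003); see also Applebaum, Barak, and Wigderson (2010). The second goes back to Blum et al. (1993). Both are unproved. Distinguishing circuits may use random bits, since these can be fixed by averaging.

## 3 Inapproximability of Unmarked Hawkes Processes

We first give conditions on a vector of event counts that force a loss of likelihood. We then construct a Hawkes process whose counts satisfy them.

### 3.1 From Hard Counts to Lost Likelihood

**Definition 3.** Fix polynomially many disjoint intervals $I_l\subset[0,T]$, called *cells*, with lengths at least $1/\mathrm{poly}(n)$ and rational endpoints of polynomial bit length. The *layout* of a count vector $c$ places $c_l$ independent uniform events in $I_l$. In an *anchored* layout the cells lie in $(0,T/2)$. We draw $t_0$ uniformly from $[0,T/2]$, shift all events by $t_0$, and add an event at $t_0$.

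In both cases the sequence determines the counts. Its density given the counts is $\kappa=\prod_l c_l!/|I_l|^{c_l}$, multiplied by $2/T$ in the anchored case.

Circuits will read counts truncated at a polynomial bound. They can therefore sample any one count, with exponentially small error, from a hard-wired table.

**Definition 4.** A law $P_c$ on $\mathbf N^q$, with $q$ polynomial, is *hard* if there are laws $P_0,P'$ and a set $B$ such that, for large $n$:

1. $P_0$ has full support, and polynomial-size circuits compute $\log P_0(c)$ to within $1$ for polynomially bounded $c$;
2. $P_c(B)\ge 9/10$ and $P_0(B)\le e^{-3n}$;
3. $\mathrm{KL}(P'\|P_0)\le n/10$;
4. every polynomial-size circuit family eventually has advantage at most $1/4$ between $P_c$ and $P'$.

Thus the counts have structure that the reference law $P_0$ lacks, but they look like a law close to $P_0$. The next lemma adapts the standard argument that pseudorandom data cannot be efficiently compressed.

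**Lemma 1.** *Let $c$ have a hard law. Let $g\in\mathbf N^h$, with $h\in\{0,2\}$, be further counts, jointly distributed with $c$. Suppose the expected total count is polynomial, and let $\tilde P$ be the law of a layout of $(c,g)$. Let $P$ be a law with a density such that $P\ge\pi\tilde P'$, where $\pi>0$ is a constant and $\tilde P'\le\tilde P$ is a measure of mass $1-o(1)$. Then every efficient score has excess loss at least $\pi n/20$ on $P$, for all large $n$.*

*Proof.* Choose a polynomial $G$ such that the layout has fewer than $G$ events with probability $1-o(1)$. On layouts with $g\in\{0,\dots,G-1\}^h$, define the density

$$q_0(x)=P_0(c)\,G^{-h}\,\kappa(x\mid c,g).$$

Consider the following test on $c$. Reject if its total is at least $G$. Otherwise, for every $g\in\{0,\dots,G-1\}^h$, sample a layout $x$ and compute $\ell(x,\omega)-\log q_0(x)$. Accept if some computed value exceeds $5n/4$. This is a polynomial-size circuit. Except with probability $o(1)$, all its computed values are correct to within a constant.

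Suppose $\Delta<\pi n/20$ for infinitely many $n$, and consider those $n$. Let $p$ be the density of $P$. Since $\mathbf E_Pe^{\ell-\log p}\le1$, we have $\mathbf E_P(\log p-\ell)_+\le\Delta+1$. Hence

$$P(\log p-\ell>n)\le(\Delta+1)/n.$$

On the support of $q_0$, condition 2 gives

$$P(c\in B,\ p<e^{5n/2}q_0)\le e^{5n/2}P_0(B)\le e^{-n/2}.$$

We transfer both bounds to $\tilde P$ using $P\ge\pi\tilde P'$. They show that $\ell-\log q_0\ge3n/2$ with $\tilde P$-probability at least $9/10-1/20-o(1)$. The test tries the true value of $g$, so it accepts $c\sim P_c$ with probability at least $0.85-o(1)$.

Let $E$ be the event that some exact value of $\ell-\log q_0$ in the test is at least $n$. For $c\sim P_0$, a union bound over $g$ and Markov's inequality give

$$P_0(E)\le G^he^{-n}\int\mathbf E_\omega e^{\ell}\,dx\le e^{-n/2}.$$

By data processing,

$$P'(E)\le\frac{\mathrm{KL}(P'\|P_0)+\log2}{\log(1/P_0(E))}\le\frac15+o(1).$$

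So the test accepts $c\sim P'$ with probability at most $1/5+o(1)$. This contradicts condition 4. ∎

### 3.2 A Hawkes Process That Writes Parity Equations

XORPoint has a second integer parameter $k$, which will be either a large constant or $n^2$. Set

$$m=40n,\qquad\beta=k^{10},\qquad K=k^{20},\qquad M=200k^{30}n,\qquad w=1/(nM).$$

Only the *root* type has immigrants. Table 1 lists the other types, where $i\in[n^3]$ is a *label*, $j\in[m]$ is a *row* and $s\in\{0,1\}$.

| Child type | Parent type | Mean number of children |
|---|---|---|
| key $(i,s)$ | root | $1/(2n^2)$ |
| noise $j$ | root | $1/10$ |
| mask $j$ | root | $\beta$ |
| link $(i,s,j)$ | key $(i,s)$ | $k/n$ |
| counter $(i,j)$ | link $(i,0,j)$ or link $(i,1,j)$ | $K$ |
| sum $j$ | link $(i,1,j)$ or noise $j$ | $K$ |
| sum $j$ | mask $j$ | $2K$ |

*Table 1: The branching structure of XORPoint. All other kernels are zero.*

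Number the counter and sum types by $l=1,\dots,q$, where $q=(n^3+1)m$. Each kernel is constant on one interval of delays and zero elsewhere. The interval is:

- $[1,1+w^2)$ for children of the root;
- $[1,1+w)$ for links;
- $[l,l+1)$ for an event of output type $l$ born to a link;
- $[l+1,l+2)$ for an event of output type $l$ born to a noise or mask event.

Finally, put $T=2(q+4)$ and let roots arrive at the constant rate $1/T$.

There are $O(n^4)$ types, and all non-zero parameters lie between $1/\mathrm{poly}(n)$ and $\mathrm{poly}(n)$. The branching matrix is nilpotent, so the process is stable. The cluster of a root lasts less than $T/2$, and for large $k$ its expected size is at most $M$.

Consider one cluster. Its keys have distinct labels with probability at least $1-1/n$, and we condition on this. Each label is then present independently with probability $\theta=1/(n^2+1)$, and a present label $i$ carries a fair bit $s_i$. The number $n'$ of keys lies in $[n/2,2n]$ with probability $1-o(1)$.

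Let $A_{ij}$ count the links from label $i$ to row $j$. For present labels these are independent $\mathrm{Poi}(k/n)$ variables. Let $e_j$ and $z_j$ count the noise and mask events, and put

$$u_j=\sum_iA_{ij}s_i+e_j+2z_j,\qquad b_j=u_j\bmod 2. \tag{2}$$

Given these variables, the output counts are independent, with

$$c_{ij}\sim\mathrm{Poi}(KA_{ij}),\qquad c_j\sim\mathrm{Poi}(Ku_j). \tag{3}$$

Write $P_c$ for the law of these counts. The bit $b_j$ is the right-hand side of a noisy equation, with noise rate $\eta=(1-e^{-1/5})/2<0.091$.

The masks conceal most other information in $u_j$. The use of anonymous messages to reveal only a sum is familiar from Ishai et al. (2006). We need an exact mixture representation.

**Lemma 2.** *For large $k$ there are $\delta\le40/k^3$ and a random variable $Z\in\mathbf N$ with $\mathbf EZ\le2\beta$ such that the following holds. Let $e\sim\mathrm{Poi}(1/10)$ and $z\sim\mathrm{Poi}(\beta)$ be independent, and let $r\in\{0,\dots,4k\}$. Given the parity of $e$, the law of $r+e+2z$ is a mixture with weight $1-\delta$ on the law of $b+2Z$, where $b=(r+e)\bmod2$.*

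*Proof.* Write $r+e+2z=b+2(z+Y)$ with $Y=(r+e-b)/2$. Given either parity of $e$, we have $\mathbf EY\le4k$. By (1), the law of $z+Y$ is within $4k/\sqrt\beta$ of that of $z$. There are $2(4k+1)$ such laws, so their pointwise minimum has mass $1-\delta$ with $\delta\le 8k(4k+1)/k^5\le40/k^3$. Normalise this minimum to obtain the law of $Z$. Then $\mathbf EZ\le(\beta+4k)/(1-\delta)\le2\beta$. ∎

### 3.3 Hardness of the Counts

A constant loss per event requires constant $k$. Then the masks fail on a constant fraction of rows, and some rows have very few links. We will reveal the keys involved and show that the remaining equations are still pseudorandom. These equations have varying lengths, which the next lemma allows.

**Lemma 3.** *Suppose Assumption 1 holds, and fix constants $C$, $L$ and $\eta\in(0,1/2)$. Prescribe at most $Cn$ lengths in $\{6,\dots,L\}$. For each, draw a noisy equation of rate $\eta$ with that many independent uniform indices. The resulting system is pseudorandom, uniformly over the prescribed lengths.*

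*Proof.* Start from $(3CL+1)n$ equations of length three with noise rate $\eta/L$, taking $C$ to be an integer. Keep $CLn$ of them. Group the others by their first index and pair them within groups. At most $n$ stay unpaired, so there are at least $CLn$ pairs. Adding the two equations in a pair cancels the first index and leaves four independent uniform indices.

Every integer at least six is a sum of threes and fours. We can therefore build the required equations from disjoint sets of at most $L$ original equations. Each has a known noise rate of at most $\eta$, which we raise to $\eta$ by an independent flip. If the original right-hand sides are independent fair bits, so are the new ones. ∎

**Proposition 1.** *Under Assumption 1, $P_c$ is hard for every sufficiently large constant $k$. Under Assumption 2, it is hard for $k=n^2$.*

*Proof.* The constants in $O(\cdot)$ below are absolute.

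**The reference law.** Let $\nu_1$ be the law of $b+2Z$, where $b$ is an independent fair bit. Put

$$\nu_0(u)=\Big(1-\frac1k\Big)\nu_1(u)+\frac{1}{k(u+1)(u+2)}.$$

Define $P_0$ by (3), keeping the law of $A$ but drawing the $u_j$ independently from $\nu_0$.

This law has full support, and it is a product over rows and labels. The factor for label $i$ is

$$(1-\theta)\mathbf 1\{c_{ij}=0\text{ for all }j\}+\theta\prod_jf(c_{ij}),$$

where $f$ is a fixed law on $\mathbf N$. Polynomial-size tables therefore give $\log P_0$, which is condition 1.

**Separation.** Let $\hat A_{ij}=\mathrm{round}(c_{ij}/K)$ and $\hat u_j=\mathrm{round}(c_j/K)$. Let $B$ be the event that at most $2n$ labels have a non-zero counter, and that some assignment of bits $s_i$ to these labels satisfies

$$\hat u_j\equiv\sum_i\hat A_{ij}s_i\pmod 2$$

for at least $0.85m$ rows.

Under $P_c$, at most $m/10$ rows have odd $e_j$, with probability $1-o(1)$. By (1), the expected number of rows with a rounding error is $O(m/k^{10})$. Taking the true bits shows that $P_c(B)\ge1-O(k^{-10})-o(1)$.

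Under $P_0$, the parities of the $\hat u_j$ are independent of each other and of the counters. Each takes a given value with probability at most $1/2+1/k+O(\beta/K)\le0.6$. Hoeffding's inequality and a union bound over assignments give

$$P_0(B)\le4^n\exp\big(-2(0.25)^2m\big)=4^ne^{-5n}\le e^{-3n}. \tag{4}$$

This is condition 2.

**Flagging rows.** Condition on the labels, with $n'\in[n/2,2n]$. Row $j$ has $D_j\sim\mathrm{Poi}(kn'/n)$ links, each attached to an independent uniform key. *Flag* row $j$ if $D_j>4k$, and otherwise flag it independently with probability $\delta$.

By Lemma 2, we can generate $u_j=b_j+2Z_j$ on unflagged rows, with independent copies $Z_j$ of $Z$. On flagged rows we use the appropriate conditional law. This preserves the joint law of $(A,s,u)$. Given the $D_j$, the flags are independent of the link endpoints, the key bits and the noise parities.

A Chernoff bound gives $\mathbf P(D_j\ge4k)\le e^{-k/2}$. Hence

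$$\mathbf E\sum_{j\text{ flagged}}(1+D_j)\le m\big[(4k+1)\delta+(2k+1)e^{-k/2}\big]=O(m/k^2). \tag{5}$$

**The case $k=n^2$.** By (5), no row is flagged, with probability $1-o(1)$. For each present label, the parity of $A_{ij}\sim\mathrm{Poi}(n)$ is within $e^{-2n}$ of a fair bit.

Take $m\le80n'$ equations in $n'$ unknowns as in Assumption 2. Draw each $A_{ij}$ conditionally on having the parity of the given coefficient. Set $u_j=b_j+2Z_j$, with $b_j$ the given right-hand side, and apply (3).

Noisy equations produce $P_c$ up to $o(1)$ in total variation. Fair right-hand sides produce, up to $o(1)$, the law $P'$ in which the $u_j$ are drawn independently from $\nu_1$. This gives condition 4. Condition 3 holds because $\mathrm{KL}(P'\|P_0)\le-m\log(1-1/k)=o(1)$.

For the rest of the proof, $k$ is a large constant.

**Exposing keys.** Start with the set $R$ of keys attached to flagged rows. Call a link *exposed* if its key is in $R$. While some row has between one and five unexposed links, take the first such row and add their keys to $R$. At the end, call a row *open* if all its links are exposed, and *closed* otherwise. Closed rows are unflagged and have between $6$ and $4k$ unexposed links.

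Call a row *deficient* for a set of keys if fewer than six of its links lead outside the set. For a fixed set of at most $n'/2$ keys, the number of such links is Poisson with mean at least $k/4$. Rows are thus independently deficient with probability at most $e^{-k/5}$. The probability that some such set has at least $10m/k$ deficient rows is at most

$$2^{n'}\,2^m\,e^{-2m}=o(1).$$

Suppose there is no such set, and that the sum in (5) is at most $m/k$. Then initially $|R|\le m/k$. Each step adds at most five keys and treats a new row, which stays deficient. After $\lceil10m/k\rceil$ steps we would have at least $10m/k$ deficient rows, while

$$|R|\le m/k+5\lceil10m/k\rceil\le n/4\le n'/2.$$

So the procedure stops earlier. All open rows are deficient for the final $R$, so there are fewer than $10m/k$ of them.

Let the *transcript* consist of the labels, the $D_j$, the flags, $R$, the exposed links with their endpoints, the bits of the keys in $R$, and the $u_j$ of open rows. Call it *good* if $n'\in[n/2,2n]$, $|R|\le n'/2$, and at most $10m/k$ rows are open. By (5) and Markov's inequality, it is good with probability $1-O(1/k)-o(1)$.

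Moving an unexposed link to another key outside $R$ does not change the run of the procedure. Hence, given the transcript, the unexposed endpoints are independent and uniform outside $R$. The bits outside $R$ and the noise parities of closed rows also keep their original independent laws.

**The comparison law.** Define $P'$ as follows. On a good transcript, replace $b_j$ by an independent fair bit in every closed row. On any other transcript, redraw all the $u_j$ independently from $\nu_0$. Then apply (3).

Given all the links and a good transcript, the $u_j$ are now independent. A closed row has law $\nu_1$, and $\mathrm{KL}(\nu_1\|\nu_0)\le2/k$. An open row is a point mass, whose divergence from $\nu_0$ is

$$-\log\nu_0(u_j)\le\log k+2\log(u_j+2)\le41\log k+2(u_j+2)/k^{20}.$$

Other transcripts contribute nothing. The links have the same law under $P'$ and $P_0$, and the original variables (2) have $\mathbf Eu_j=O(k^{10})$. Convexity and data processing give

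$$\mathrm{KL}(P'\|P_0)\le\frac{2m}k+\frac{410\,m\log k}{k}+O\Big(\frac m{k^{10}}\Big)\le\frac n{10}$$

for large $k$. This is condition 3.

**Indistinguishability.** Fix a good transcript. Subtract the known contributions of exposed links from the $b_j$ of closed rows. What remains is exactly a system as in Lemma 3. It has between $n/4$ and $2n$ unknowns, at most $40n$ equations, and lengths in $\{6,\dots,4k\}$.

From such a system, a circuit with the transcript hard-wired can rebuild $A$ and the closed $b_j$, and then sample the counts. It produces the conditional law under $P_c$ from noisy equations, and the conditional law under $P'$ from fair right-hand sides.

The conditional advantage of any polynomial-size test is therefore $o(1)$. This is uniform over good transcripts, because we may hard-wire the worst one for each $n$. The total advantage is at most $O(1/k)+o(1)\le1/4$, which is condition 4. ∎

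### 3.4 Inapproximability for Event Sequences

**Theorem 1.** *Let $P$ be the law of the event times of XORPoint on $[0,T]$, with the marks discarded.*

*(a) Under Assumption 1, there are absolute constants $k$ and $\varepsilon_0>0$ such that every efficient score has excess loss at least $\varepsilon_0$ per event on $P$, for all large $n$.*

*(b) Under Assumption 2 and with $k=n^2$, every efficient score has excess loss at least $n^{-61}$ per event on $P$, for all large $n$.*

*In both cases the total excess loss is at least $n/120$.*

*Proof.* With probability $\pi=1/(2e)$ there is exactly one root in $[0,T]$, and its time $t_0$ lies in $[0,T/2]$. On this event $t_0$ is uniform and the whole cluster is observed.

Let $g$ consist of the number of children of the root and the number of links. Lay these out in the cells $[1,1+w^2)$ and $[2,2+w)$. Lay out output type $l$ in $[l+2,l+3)$, and anchor the layout at $t_0$.

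Condition on the family tree and place events generation by generation. Given its parent's time, each event is uniform on its shifted cell, displaced by at most $2w$ times the length of that cell. We can therefore couple it to an independent uniform point of the cell, with failure probability at most $2w$. The coupling fails somewhere with probability at most $2wM=2/n$. Labels collide with probability at most $1/n$.

Thus $P\ge\pi\tilde P'$ as in Lemma 1. By Proposition 1, $\Delta\ge\pi n/20\ge n/120$. The expected number of events in $[0,T]$ is at most $M=200k^{30}n$, so the loss per event is at least $1/(24000k^{30})$. ∎

With its marks, XORPoint has an explicit linear intensity. Without them, it can still be simulated in polynomial time. The difficulty comes entirely from forgetting the marks.

For intensity models the loss does not fade over longer observations. Call such a model *window-efficient* if its conditional log-likelihood on each window $(rT,(r+1)T]$, given the earlier events, is efficient with size bounds that depend on neither $r$ nor those events. In a recurrent network, the earlier events enter only through the state and the time of the last event, which can be hard-wired.

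**Corollary 1.** *In the setting of Theorem 1(a), there is $\varepsilon_1>0$ such that, for all large $n$, a window-efficient intensity model has excess loss at least $\varepsilon_1$ per event on $[0,LT]$ for every integer $L\ge1$.*

*Proof.* By the chain rule, the divergence is the sum of the expected conditional divergences on the $L$ windows. Let $\rho$ be the conditional probability, given the unmarked past, that no root arrived in the time $T/2$ before a given window. If none did, the window contains only new clusters. Its conditional law is therefore at least $\rho P$, after a time shift.

Since $\mathbf E\rho\ge e^{-1/2}$, we have $\rho\ge1/4$ with probability at least $2/5$. For such a past, Lemma 1 gives a conditional divergence of at least $\pi n/80$. The threshold on $n$ is uniform, since we could otherwise select a violating window and past for infinitely many $n$. The total divergence is at least $L\pi n/200$, and the expected number of events is at most $LM$. ∎

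## 4 Superposition of Independent Processes

The types in XORPoint excite one another. We now consider sources that are independent. Both results of this section use the following linear model. Its chain construction is the device of Applebaum, Ishai, and Kushilevitz (2009) for making each input affect only three outputs.

**Lemma 4.** *Suppose Assumption 1 holds. There are a matrix $W\in\mathbf N^{q\times V}$ with column sums at most three, and a vector $x$ of independent Poisson variables, such that $u=Wx$ has a hard law. The dimensions and the means are polynomial. For a suitable polynomial $K$, the conditionally independent counts $c_l\sim\mathrm{Poi}(Ku_l)$ also have a hard law.*

*Proof.* Take one row for every triple $j=(i_1,i_2,i_3)\in[n]^3$. Give it the following independent variables:

- $x_{j1},x_{j2},x_{j3}\sim\mathrm{Poi}(n)$, called *copies* of the keys $i_1,i_2,i_3$;
- $e_j\sim\mathrm{Poi}(1/10)$;
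- $y_j,y'_j\sim\mathrm{Poi}(\gamma/2)$, where $\gamma$ is an integer with $50/n^2\le e^{-\gamma}\le150/n^2$.

Arrange the copies of each key in a chain. The vector $u$ has three kinds of coordinates:

- a *chain* coordinate $x+x'+2z$ for each pair of consecutive copies $x,x'$;
- a *row* coordinate $x_{j1}+x_{j2}+x_{j3}+e_j+y_j+2z$ for each row;
- a *switch* coordinate $y_j+y'_j$ for each row.

Each $z\sim\mathrm{Poi}(n^{10})$ is a fresh variable. Every variable has total coefficient at most three.

By (1), replacing every chain and row coordinate by its parity plus $2z$ changes the law by $O(1/n)$ in total variation. Making the parities of the copies exactly fair changes it by $o(1)$. We make both changes.

Let $s_i$ be the parity of the first copy of key $i$. The chain parities are fair, independent of each other and of $s$, and they determine the parity of each copy relative to $s_i$. Correct the row parities by these known offsets.

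Call a row *live* if its switch is zero. The corrected parity of a live row is $s_{i_1}+s_{i_2}+s_{i_3}+e_j$. In any other row, $y_j$ is conditionally binomial with at least one trial and success probability $1/2$. Its parity makes the row parity an independent fair bit.

Rows are live independently with probability $e^{-\gamma}$. With probability $1-o(1)$ there are between $40n$ and $200n$ live rows. Given their number, they are distributed as independent uniform triples conditioned to be distinct, and this conditioning has probability $1-O(1/n)$.

Let $P_0=P'$ be the product law in which all chain and row parities are fair. Conditions 1 and 3 of Definition 4 are immediate. The description above generates $u$ from noisy 3-XOR equations, and $P_0$ from fair right-hand sides, each up to $o(1)$. This gives condition 4.

Let $B$ be the event that there are at least $40n$ live rows and some $s$ satisfies at least 85% of their corrected equations. Its probability under the law of $u$ is $1-o(1)$. As in (4), $P_0(B)\le2^ne^{-5n}$. This gives condition 2.

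For the last claim take $K=n^{15}$. Pass all the laws through $u_l\mapsto\mathrm{Poi}(Ku_l)$, and define $B$ using the rounded counts. By (1), all roundings are correct with probability $1-o(1)$. Under the new reference law, given the other coordinates, the rounded row parities are independent and take each value with probability at most $0.6$. The bound $2^ne^{-5n}$ therefore still holds, and the other conditions are preserved. ∎

### 4.1 One Hawkes Process and One Poisson Process

**Theorem 2.** *Suppose Assumption 1 holds. There are a univariate linear Hawkes process with time-varying background rate, and an independent inhomogeneous Poisson process, with the following properties. The two rates and the kernel are non-negative step functions with polynomially many steps and polynomial heights. On a window of polynomial length, their superposition has polynomially many expected events, and every efficient score has excess loss at least $n/20$ for all large $n$. The kernel has mass above one.*

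*Proof.* Take $W$ and $K$ from Lemma 4, and let $\alpha_v=\mathbf Ex_v$. Put $D=3V(q+1)$, $T=2D$ and $o_l=D+3Vl$. For a small $w$, define the background rate and the kernel by

$$\mu=\sum_{v=1}^V\frac{\alpha_v}{w}\mathbf 1_{[v,v+w)},\qquad\varphi=\sum_{l=1}^q\sum_{v=1}^VKW_{lv}\mathbf 1_{[o_l-v,\ o_l-v+1)}.$$

The number of immigrants in $[v,v+w)$ is distributed as $x_v$. All their children fall in $[D,T)$. Every delay exceeds $D$, so no grandchild falls in the window. Let $M$ be a polynomial bound on the expected number of immigrants and children. It does not depend on $w$, so we may set $w=1/(nM)$.

With total error at most $wM=1/n$, we may place children as if each immigrant were at the left endpoint of its interval. An immigrant at $v$ then sends children through the kernel term $(l,v')$ uniformly into the unit cell starting at $o_l+v-v'$.

Call the cells $[o_l,o_l+1)$ the *output cells*. Since $|v-v'|<V$, such a child lands in an output cell exactly when $v=v'$, and then in cell $l$. Given $x$, the output counts are thus independent with laws $\mathrm{Poi}(K(Wx)_l)$.

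Let the Poisson process have mean $(nM)^2$, spread uniformly, in each immigrant interval and in each non-output unit cell of $[D,T)$. Give it rate zero elsewhere. Condition on the Hawkes family tree and apply (1). Deleting the Hawkes events from these cells changes the law of the superposition by at most $M/(nM)=1/n$.

The superposition is therefore within $2/n$ in total variation of a layout. Its counts are the hard counts of Lemma 4 together with independent Poisson coordinates. Adding the same independent Poisson coordinates to $P_c$, $P_0$ and $P'$ preserves Definition 4. Lemma 1 now applies with $\pi=1$ and $h=0$. ∎

### 4.2 The Threshold for Cluster Size

A Poisson cluster process on $[0,T]$ pools a Poisson collection of independent finite clusters. It is specified by intensity functions $a_r(t_1,\dots,t_r)$ for clusters of $r$ ordered events. Call it *polynomially specified* if $T$ is a polynomially bounded integer and each $a_r$ is constant on the cubes of the integer grid, with polynomially bounded rational values of polynomial bit length.

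We use the following theorem of Jerrum and Sinclair (1989). For a graph with non-negative edge weights, consider the sum over all matchings of the product of their edge weights. This sum can be approximated within a factor of two, with failure probability $\delta$, in time polynomial in the input size, the largest weight and $\log(1/\delta)$.

**Theorem 3.** *(a) For every polynomially specified Poisson cluster process with at most two events per cluster, and every $\varepsilon\ge1/\mathrm{poly}(n)$, there is an efficient score with total excess loss at most $\varepsilon$.*

*(b) Under Assumption 1, there are polynomially specified Poisson cluster processes with at most three events per cluster on which every efficient score has excess loss at least $n/20$, for all large $n$.*

*Proof.* (a) Decreasing $\varepsilon$ if necessary, take $1/\varepsilon$ to be a polynomially bounded integer. Replace $a_1$ by $a_1'=a_1+\varepsilon/T$. The new process has density

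$$p'(x)=e^{-\int a_1'-\int a_2}\sum_{\mathcal M}\ \prod_{(t,t')\in\mathcal M}a_2(t,t')\prod_{t\text{ unmatched}}a_1'(t),$$

where $\mathcal M$ ranges over the matchings of the events of $x$. Term by term, $p'\ge e^{-\varepsilon}p$, so $\mathrm{KL}(p\|p')\le\varepsilon$.

Factor out $\prod_{t\in x}a'_1(t)$. What remains is a sum over matchings with edge weights $a_2(t,t')/(a'_1(t)a'_1(t'))$. These weights are polynomially bounded, so $\log p'$ is efficient by the theorem of Jerrum and Sinclair.

(b) Take $W$ and $x$ from Lemma 4, and give coordinate $l$ the cell $[l-1,l)$. Generate $x_v$ clusters of kind $v$, each with $W_{lv}$ independent uniform events in cell $l$. Every cluster has at most three events. The pooled process is exactly the layout of $Wx$, so Lemma 1 applies with $\pi=1$ and $h=0$. ∎

**Extensions and discussions.** The lower bounds use only the fact that a model reports a normalised likelihood, or a lower bound on one of the kind in Definition 1. Replacing intensities by compensators or densities, or recurrence by attention, does not avoid them. A simulator can reproduce these processes, but it cannot efficiently certify a near-optimal likelihood. Mehrtens, Büttner, and Stegle (2026) find that flexible Hawkes and neural models often reach similar likelihoods. Under our assumptions, such agreement cannot by itself show that either is close to the truth.

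The results have limits. The unmarked likelihood is a sum of easily computed non-negative terms, and such sums can be approximated with an NP oracle (Stockmeyer 1983). Unconditional lower bounds of this generality are therefore not to be expected with present methods. Our processes are designed to be hard, and we make no claim about any benchmark dataset. The constant $\varepsilon_0$ is independent of $n$, but the value given by the proof is extremely small.

## 5 Conclusion

Assuming that noisy 3-XOR is hard, universal approximation of point processes cannot be made efficient in likelihood, even for linear Hawkes processes with discarded marks and even at a fixed accuracy per event. Under the same assumption, efficient approximation to inverse polynomial accuracy can be destroyed by adding independent Poisson noise, and it fails for Poisson cluster processes once clusters of three events are allowed. Open problems include finding the largest possible loss per event, and deciding whether a stable univariate Hawkes process with homogeneous Poisson noise can be hard.
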